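\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Optimal Dimension-Free Dataset Distillation\\ for Kernel Densities and Analytic Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to polylogarithmic factors, how many synthetic points with non-negative weights are needed to approximate a Gaussian kernel density estimate on $\R^d$ uniformly within $\eps$. The answer is $\min\{\sqrt d/\eps,\ \eps^{-4/3}\}$. Subsets of the data need $\eps^{-2}$ points in high dimension, and for synthetic points the known dimension-free bounds were $\Omega(\eps^{-1})$ and $O(\eps^{-2})$. The same exponent governs supervised learning. Every bounded labeled data set can be distilled to $\tilde O(\eps^{-4/3})$ unweighted points that preserve all of its moment tensors. These points then preserve the loss of Poisson regression, of networks with entire activations, and of logistic regression with parameters of norm below $\pi$. We prove matching lower bounds for moments and for both regression problems. Analyticity matters: for logistic regression the exponent tends to $2$ as the parameter radius grows. The upper bounds alternate discrepancy halving with a small displacement of the surviving points. The lower bounds show that fourth moments force any summary to encode a random graph.
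\end{abstract}

\tableofcontents

\section{Introduction}

How small a data set can be made without changing what is learned from it is a basic question in machine learning. We are given a distribution $\PP$, for instance the empirical distribution of a large sample, and a family $\mathcal F$ of functions of one data point, for instance its losses under all parameter settings. We look for few points $b_1,\dots,b_m$ and weights $w_j\ge0$ such that
\begin{equation}\label{eq:goal}
\forall f\in\mathcal F\colon\quad \Big|\int f\,d\PP-\sum_{j=1}^m w_jf(b_j)\Big|\le\eps .
\end{equation}
If the $b_j$ are data points, the summary is a \emph{coreset}. If they may be synthesized, we call it a \emph{distilled set}. Either kind can be handed to an existing algorithm in place of the data, and non-negative weights keep densities non-negative and convex losses convex.

The premise of dataset distillation is that synthetic points buy a much smaller $m$ in high dimension. We ask whether this is true under the uniform guarantee \eqref{eq:goal}, and by how much.

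\paragraph{Classic related work.}
Synthetic summaries go back at least to reduced sets for kernel machines \cite{Burges} and to data squashing by moment matching \cite{Squash}. The benchmark for their size is random sampling. It achieves \eqref{eq:goal} with
\[ m=O(\eps^{-2}) \]
points in any dimension, both for Lipschitz losses of bounded linear predictors \cite{BM} and for kernel density estimates \cite{LMST}. Conditional gradient methods give the same dimension-free bound for kernels \cite{BLO}. Quadratic functions are an exception: $O(1/\eps)$ synthetic vectors preserve a second moment matrix in operator norm \cite{Liberty}. This rests on the spectral theorem, which has no analogue for higher moments.

\paragraph{Contemporary related work.}
Discrepancy theory improves on sampling when the dimension is moderate. For the Gaussian kernel, Phillips and Tai \cite{PT} showed that the optimal size of a subset is
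\[ m=\tilde\Theta\big(\min\{\sqrt d/\eps,\ \eps^{-2}\}\big). \]
Upper bounds of the form $\sqrt d/\eps$ also hold for analytic losses on a ball \cite{KL} and for attention \cite{LAK}; see also kernel thinning \cite{DM}. The lower bound in \cite{PT} uses that the summary consists of data points. For synthetic points the only lower bound we know of is $\Omega(1/\eps)$, obtained from far apart points.

Dataset distillation \cite{WZTE} and Bayesian pseudocoresets \cite{MXMC} optimize the points directly. Their theory covers Gaussian mean estimation, where a single point suffices \cite{MXMC}, and reproducing one trained kernel ridge regressor \cite{Maalouf}. To our knowledge it has remained open whether distilled sets can beat $\eps^{-2}$ independently of the dimension, for the Gaussian kernel or for any standard non-quadratic loss.

\paragraph{In this paper we show that the optimal exponent is $4/3$.}
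We prove upper and lower bounds that match up to powers of $\log(1/\eps)$ for the following families, where $\|a\|\le1$ except in the first item:
\begin{itemize}
\item Gaussian kernels: $K(a,x)=\exp(-\|a-x\|^2/2)$ for $x\in\R^d$;
\item moments: $\ip ax^\ell$ for $\|x\|\le1$ and $\ell\le p$, for any fixed $p\ge4$;
\item Poisson loss: $e^t-yt$, where $t=\ip ax+c$ and $\|x\|+|c|\le R$, for any fixed $R$;
\item logistic loss: $\ln(1+e^t)-yt$, with $t$ as above, for any fixed $R<\pi$.
\end{itemize}
Distillation is thus polynomially stronger than subset selection, but it cannot reach the size $1/\eps$ of the quadratic case. For the Gaussian kernel we get the answer in every dimension. Synthetic points give essentially no worst-case gain until $d\approx\eps^{-2/3}$, and beyond that point the size stops growing.

\paragraph{Further related work.}
Repeated halving by vector balancing in a feature space is the method of \cite{PT,KL,DM}. We use the Gram--Schmidt walk \cite{BDGL}, with the vectors padded by unit vectors as in \cite{HSSZ}. One step of our analysis bounds the metric of a self-bounding process by an $\ell_\infty$ norm on the data and applies dual Sudakov minoration. We take this argument from Alishahi, Munteanu, Omlor and Phillips \cite{AMOP}; a related one appears in \cite{SST}. Our lower bounds use the Rademacher complexity of the trace norm \cite{SS} and the Fourier method of \cite{LWW}.

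\section{Distillation, algorithms, and applications}\label{sec:apps}

\paragraph{Halving and moving.}
We start from a large random sample and repeat two steps. First we keep half of the points, chosen by vector balancing. Then we move each survivor by a short vector obtained from a ridge regression. Labels never change.

\paragraph{Algorithms.}
For Theorem~\ref{thm:moments}, a round needs an eigendecomposition, the Gram--Schmidt walk and a linear system. Feature vectors enter only through their Gram matrices. The expected number of arithmetic operations and kernel evaluations is polynomial in $d$ and $1/\eps$, and the output is correct with probability $9/10$.

\paragraph{Why points must move.}
Let $\PP$ be uniform on $e_1,\dots,e_n$, with $n$ even. Consider a coreset of total weight $W$ whose indices lie in a set $I$ of size $n/2$. Let $x$ and $x'$ be the normalized indicator vectors of $I$ and of its complement. The kernel density of $\PP$ takes the same value at $x$ and $x'$, and this value is at least $1/e$. The coreset gives $We^{\sqrt{2/n}}/e$ and $W/e$. So \eqref{eq:goal} forces $(1/e-\eps)\sqrt{2/n}\le2\eps$, and weighted coresets need $\Omega(\eps^{-2})$ points. The same two directions give this bound for the other three families, with all labels equal to $0$.

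\paragraph{Why signs matter.}
With signed weights, $2\lceil1/\eps\rceil$ kernels suffice, by a standard greedy argument (cf.\ \cite{DT,WSH}). Some sample of $k=\lceil1/\eps\rceil$ points leaves a residual $r$ of squared norm at most $1/k$ in the kernel Hilbert space. While $|r(x)|>\eps$ for some $x$, subtract $r(x)K(x,\cdot)$. This lowers the squared norm by more than $\eps^2$, so there are at most $k$ such steps. The result is not a data set. Theorem~\ref{thm:kdelower} shows that the negative weights cannot be avoided.

\section{Our results}

Table~\ref{tab} summarizes the bounds. We write $B$ for the Euclidean unit ball. For a symmetric tensor $T$ of order $\ell$ we set $\|T\|=\sup_{x\in B}|\ip T{x^{\otimes\ell}}|$. Throughout, $0<\eps<1/2$.

\begin{table}[ht]
\centering
\caption{Worst-case sizes up to powers of $\log(1/\eps)$. In the last two rows $d$ is unrestricted.}\label{tab}
\medskip
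\begin{tabular}{lccc}
\toprule
family & coresets & distilled, upper & distilled, lower\\
\midrule
Gaussian kernel, $d\le\eps^{-2/3}$ & $\sqrt d/\eps$ \cite{PT} & $\sqrt d/\eps$ \cite{PT} & $\sqrt d/\eps$\\
Gaussian kernel, $d\ge\eps^{-2/3}$ & $\min\{\sqrt d/\eps,\eps^{-2}\}$ \cite{PT} & $\eps^{-4/3}$ & $\eps^{-4/3}$\\
moments up to order $p\ge4$ & $\eps^{-2}$ & $\eps^{-4/3}$ & $\eps^{-4/3}$\\
Poisson; logistic with $R<\pi$ & $\eps^{-2}$ & $\eps^{-4/3}$ & $\eps^{-4/3}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Upper bounds}

\paragraph{Moments and analytic losses.}
Our first result gives one unweighted data set that does not depend on the model to be trained.

\begin{theorem}\label{thm:moments}
Let $0<\theta\le1$ and let $\PP$ be a distribution of pairs $(a,y)\in B\times[-1,1]$. There are $m=O_\theta(\eps^{-4/3}\log^2(1/\eps))$ pairs $(b_j,y_j)$ with $\|b_j\|\le1+\theta$ such that
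\[
\forall k,\ell\ge0\colon\quad\Big\|\,\E_\PP\big[y^ka^{\otimes\ell}\big]-\frac1m\sum_{j=1}^my_j^kb_j^{\otimes\ell}\Big\|\le\eps(1+\theta)^{k+\ell}.
\]
Each pair arises from a pair $(a_j,y_j)$ in the support of $\PP$ with $\|b_j-a_j\|=O_\theta(\eps^{1/3})$.
\end{theorem}

For a power series $G(t_1,\dots,t_r,y)=\sum_{\alpha,k}G_{\alpha,k}t^\alpha y^k$, set $\|G\|_R=\sum_{\alpha,k}|G_{\alpha,k}|R^{|\alpha|}(1+\theta)^{|\alpha|+k}$.

\begin{corollary}\label{cor:losses}
The set in Theorem~\ref{thm:moments} approximates the mean of
\[ G(\ip a{x_1}+c_1,\dots,\ip a{x_r}+c_r,\,y) \]
within $\eps\|G\|_R$, simultaneously for all $r$, $R$, $G$ and all parameters with $\|x_i\|+|c_i|\le R$.
\end{corollary}
\begin{proof}
Consider $y^k$ times a product of $\ell$ affine factors. Expand the product and bound each term using \eqref{eq:banach} below. The error is at most $\eps(1+\theta)^k\prod_i((1+\theta)\|x_i\|+|c_i|)\le\eps(1+\theta)^{k+\ell}R^\ell$. Sum over the monomials of $G$.
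\end{proof}

For Poisson loss with bounded counts, $\|G\|_R$ is finite for every $R$. For logistic loss it is finite when $(1+\theta)R<\pi$, since the singularities nearest to $0$ are $\pm i\pi$. The corollary also covers the squared loss of fully connected networks with bounded weights and entire activations, such as erf or GELU. There the constant depends on the hidden layers and the weight bound, and may be very large, but it does not depend on the input dimension.

\paragraph{Kernel densities.}
For the Gaussian kernel, neither the data nor the queries need to be bounded.

\begin{theorem}\label{thm:kde}
For every distribution $\PP$ on $\R^d$ there are $m=O(\eps^{-4/3}\log^{12}(1/\eps))$ points $b_j\in\R^d$ and weights $w_j\ge0$ with $\sum_jw_j\le2$ such that
\begin{equation}\label{eq:kde}
\forall x\in\R^d\colon\quad\Big|\int K(a,x)\,d\PP(a)-\sum_{j=1}^mw_jK(b_j,x)\Big|\le\eps .
\end{equation}
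\end{theorem}

\subsection{Lower bounds}

In this subsection $\eps$ is sufficiently small in terms of the fixed parameters.

\paragraph{Matching lower bounds.}
The bound for kernels restricts neither the location of the points nor their total weight.

\begin{theorem}\label{thm:kdelower}
For every $d\ge2$ there is a finitely supported $\PP$ on $\R^d$ for which \eqref{eq:kde} with non-negative weights requires
$m=\Omega\big(\min\{\sqrt d/\eps,\eps^{-4/3}\}/\log^8(1/\eps)\big)$.
\end{theorem}

Call a distilled set \emph{bounded} if $\|b_j\|\le2$ for all $j$ and $\sum_jw_j\le2$. Any other constants would do.

\begin{theorem}\label{thm:lower}
In each of the following cases there is a distribution on $B\subset\R^d$, with $d=O(\eps^{-2/3})$ and all labels $0$, for which every bounded distilled set has the stated size.
\begin{enumerate}
\item Approximating the moment tensors of orders $2$, $3$ and $4$ within $\eps$ requires $m=\Omega(\eps^{-4/3})$.
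\item Fix $R>0$ and $g\colon\R\to\R$ that is analytic at $0$, with a non-zero Taylor coefficient of some order $p\ge4$. Approximating the mean of $g(t)-yt$, where $t=\ip ax+c$, within $\eps$ for all $\|x\|+|c|\le R$ requires $m=\Omega(\eps^{-4/3}/\log^{4p/3}(1/\eps))$. This holds even with arbitrary real synthetic labels.
\end{enumerate}
\end{theorem}

Poisson and logistic loss both satisfy the second item with $p=4$.

\paragraph{Limits of distillation.}
The restriction on the radius for logistic loss cannot simply be removed.

\begin{theorem}\label{thm:radius}
Fix $R>0$. There is a distribution on $B$ with all labels $0$ such that every bounded distilled set with labels in $[0,1]$ that approximates the logistic loss within $\eps$ for all $\|x\|\le R$ and $c=0$ has size $m\ge\eps^{-2R/(R+8)}$.
\end{theorem}

This exponent exceeds $4/3$ for $R>16$. We do not determine the exact exponent for logistic loss with $R\ge\pi$.

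\section{Technical overview}

\subsection{Upper bounds}

It suffices to halve $n$ points with unnormalized error $\tilde O(n^{1/4})$. The normalized errors then sum to $\tilde O(m^{-3/4})$ by the time $m$ points remain. Keeping the points with sign $\sigma_j=1$ causes the error $\sum_j\sigma_jg(\ip{a_j}x)$. Write $a_j=u_j+v_j$, where $u_j$ is the projection onto the top $\sqrt n$ principal components. With $p_j=\ip{u_j}x$ and $q_j=\ip{v_j}x$, we split
\[
g(p_j+q_j)=g(p_j)+q_j\,g'(p_j+q_j)+h(p_j,q_j).
\]
The first term lives in dimension $\sqrt n$, where vector balancing gives error $\tilde O(n^{1/4})$.

The second term is the one that defeats subsets: it can contribute order $\sqrt n$ for every choice of signs. But it has the same form as the first-order effect $g'(\ip{a_j}x)\ip{\delta_j}x$ of moving $a_j$ by $\delta_j$. Since $g'$ factors through a Hilbert space, one ridge regression finds displacements that cancel it for all $x$ at once, up to $\tilde O(n^{1/4})$.

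The remainder $h$ has gradient $O(|q_j|)$, and $\sum_jq_j^2\le\sqrt n$. A dimension-free chaining argument bounds its contribution by $\tilde O(n^{1/4})$ as well.

For kernels, we first cut the data into clusters of polylogarithmic radius such that each query is close to only $O(\log n)$ of them.

\subsection{Lower bounds}

The data are the vectors $e_i+e_j$ for the edges of a random graph on $D$ vertices. The quartic $t^2(1-t)^2$ vanishes on every coordinate of the data. Because the weights are non-negative, the coordinates of the synthetic points must be close to $\{0,1\}$ on average.

Rounding them gives a sparse graph. The rounding errors are too large to ignore at first order, so we use an identity in which their first-order effect cancels. When $\eps\ll D^{-3/2}$, it expresses the adjacency matrix as a sum of a matrix with $O(m)$ non-zero entries, a matrix of small Frobenius norm, and a matrix of small trace norm. For a random graph this forces $m=\Omega(D^2)=\Omega(\eps^{-4/3})$.

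\begin{thebibliography}{99}\small
\bibitem{AMOP} M. Alishahi, A. Munteanu, S. Omlor, J. M. Phillips. Optimal dimension-free sampling for regularized classification. arXiv:2605.23726, 2026.
\bibitem{BLO} F. Bach, S. Lacoste-Julien, G. Obozinski. On the equivalence between herding and conditional gradient algorithms. ICML, 2012.
\bibitem{Banach} S. Banach. \"Uber homogene Polynome in $(L^2)$. Studia Math. 7, 1938.
\bibitem{BDGL} N. Bansal, D. Dadush, S. Garg, S. Lovett. The Gram--Schmidt walk: a cure for the Banaszczyk blues. STOC, 2018.
\bibitem{BM} P. Bartlett, S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. JMLR 3, 2002.
\bibitem{Burges} C. Burges. Simplified support vector decision rules. ICML, 1996.
\bibitem{DT} R. DeVore, V. Temlyakov. Some remarks on greedy algorithms. Adv. Comput. Math. 5, 1996.
\bibitem{Squash} W. DuMouchel, C. Volinsky, T. Johnson, C. Cortes, D. Pregibon. Squashing flat files flatter. KDD, 1999.
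\bibitem{DM} R. Dwivedi, L. Mackey. Kernel thinning. JMLR 25, 2024.
\bibitem{HSSZ} C. Harshaw, F. S\"avje, D. Spielman, P. Zhang. Balancing covariates in randomized experiments with the Gram--Schmidt walk design. JASA 119, 2024.
\bibitem{KL} Z. Karnin, E. Liberty. Discrepancy, coresets, and sketches in machine learning. COLT, 2019.
\bibitem{LT} M. Ledoux, M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LWW} Y. Li, R. Wang, D. P. Woodruff. Tight bounds for the subspace sketch problem with applications. SIAM J. Comput. 50, 2021.
\bibitem{Liberty} E. Liberty. Simple and deterministic matrix sketching. KDD, 2013.
\bibitem{LAK} E. Liberty, A. Andoni, E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602, 2026.
\bibitem{LS} N. Linial, M. Saks. Low diameter graph decompositions. Combinatorica 13, 1993.
\bibitem{LMST} D. Lopez-Paz, K. Muandet, B. Sch\"olkopf, I. Tolstikhin. Towards a learning theory of cause-effect inference. ICML, 2015.
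\bibitem{Maalouf} A. Maalouf, M. Tukan, N. Loo, R. Hasani, M. Lechner, D. Rus. On the size and approximation error of distilled sets. NeurIPS, 2023.
\bibitem{MXMC} D. Manousakas, Z. Xu, C. Mascolo, T. Campbell. Bayesian pseudocoresets. NeurIPS, 2020.
\bibitem{PT} J. M. Phillips, W. M. Tai. Near-optimal coresets of kernel density estimates. Discrete Comput. Geom. 63, 2020.
\bibitem{SS} N. Srebro, A. Shraibman. Rank, trace-norm and max-norm. COLT, 2005.
\bibitem{SST} N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. NIPS, 2010.
\bibitem{Tropp} J. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn. 8, 2015.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{WZTE} T. Wang, J.-Y. Zhu, A. Torralba, A. Efros. Dataset distillation. arXiv:1811.10959, 2018.
\bibitem{WSH} T. Wenzel, G. Santin, B. Haasdonk. Analysis of target data-dependent greedy kernel algorithms. Constr. Approx. 57, 2023.
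\end{thebibliography}

\appendix

\section{Preliminaries}

Norms of vectors are Euclidean. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. The letter $C$ denotes absolute constants that may change from line to line. A random vector $Y$ is \emph{subgaussian} if $\E\exp\ip Yt\le\exp(C\|t\|^2)$ for all $t$. We write $\mathcal N(T,\|\cdot\|,u)$ for covering numbers.

By Banach's theorem \cite{Banach}, every symmetric tensor satisfies
\begin{equation}\label{eq:banach}
|\ip T{x_1\otimes\dots\otimes x_\ell}|\le\|T\|\,\|x_1\|\cdots\|x_\ell\| .
\end{equation}
The other standard tools are stated in Appendix~\ref{app:tech}.

\section{Halving with displacements}

\subsection{Setting}

Let $n$ exceed a sufficiently large absolute constant, let $\lambda=\sqrt n$, and let $a_1,\dots,a_N\in B$ with $N\le n$ even. Let $\Pi$ be the orthogonal projection onto the top $\lfloor\lambda\rfloor$ eigenvectors of $\sum_ja_ja_j^\top$, or the identity if $d\le\lambda$. Put $u_j=\Pi a_j$ and $v_j=a_j-u_j$. The matrix $\sum_ja_ja_j^\top$ has trace at most $n$, so
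\begin{equation}\label{eq:tail}
\sum_jv_jv_j^\top\preceq\frac n{\lfloor\lambda\rfloor+1}I\preceq\lambda I .
\end{equation}
Fix feature vectors $\phi_j$ and $\bar\phi_j$ of norm at most $1$ in a Hilbert space. By passing to their span we may assume it is finite dimensional.

\begin{definition}
A set $X\subseteq B\times[-1,1]$ and functions $g_1,\dots,g_N\in C^2(\R)$ form an \emph{$L$-admissible family} if $|g_j'|,|g_j''|\le L$ everywhere and, for every $z=(x,c)\in X$, there are vectors $\psi_z,\bar\psi_z$ of norm at most $L$ such that for all $j$
\[
g_j'(\ip{a_j}x+c)=\ip{\phi_j}{\psi_z},\qquad g_j(\ip{u_j}x+c)=\ip{\bar\phi_j}{\bar\psi_z}.
\]
\end{definition}

\begin{lemma}\label{lem:halve}
There are a random set $S\subset[N]$ of size $N/2$ and random vectors $\delta_j$, always satisfying $\|\delta_j\|\le Cn^{-1/4}\sqrt{\log n}$, such that for every $L$-admissible family
\[
\E\sup_{(x,c)\in X}\Big|2\sum_{j\in S}g_j(\ip{a_j+\delta_j}x+c)-\sum_{j=1}^Ng_j(\ip{a_j}x+c)\Big|\le CLn^{1/4}\log^{3/2}n .
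\]
\end{lemma}

\subsection{Choosing the signs and the displacements}

Apply Lemma~\ref{lem:gs} to the $N/2$ vectors $(e_{2i-1}-e_{2i},\ \bar\phi_{2i-1}-\bar\phi_{2i})/\sqrt6$, and call the signs $\tau_i$. Set $\sigma_{2i-1}=\tau_i$, $\sigma_{2i}=-\tau_i$ and $S=\{j:\sigma_j=1\}$. Then $|S|=N/2$, and both $\sigma$ and $\sum_j\sigma_j\bar\phi_j$ are subgaussian. Define
\[
Z=\sum_j\sigma_j\phi_jv_j^\top,\qquad A_S=\lambda I+2\sum_{j\in S}\phi_j\phi_j^\top,\qquad\delta_j=-Z^\top A_S^{-1}\phi_j .
\]

\begin{lemma}\label{lem:move}
There are $\kappa\le C\sqrt{\log n}$ and an event of probability at least $1/2$ on which
\[
\|\delta_j\|\le\frac\kappa{\sqrt\lambda},\qquad 2\sum_{j\in S}\delta_j\delta_j^\top\preceq\kappa^2I,\qquad\Big\|Z+2\sum_{j\in S}\phi_j\delta_j^\top\Big\|\le\kappa\sqrt\lambda .
\]
\end{lemma}
\begin{proof}
Let $A=\lambda I+\sum_j\phi_j\phi_j^\top$ and $f_j=A^{-1/2}\phi_j$. Then $\|f_j\|^2\le1/\lambda$ and $\sum_jf_jf_j^\top\preceq I$. Together with \eqref{eq:tail} this gives
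\[
\sum_j\|f_j\|^2f_jf_j^\top\preceq I/\lambda,\qquad\sum_j\|v_j\|^2f_jf_j^\top\preceq I,\qquad\sum_j\|f_j\|^2v_jv_j^\top\preceq I .
\]
The $f_j$ and the $v_j$ each span at most $n$ dimensions. So Lemma~\ref{lem:matrix} yields
\[
\E\Big\|\sum_j\sigma_jf_jf_j^\top\Big\|\le C\sqrt{\frac{\log n}\lambda},\qquad\E\|A^{-1/2}Z\|=\E\Big\|\sum_j\sigma_jf_jv_j^\top\Big\|\le C\sqrt{\log n}.
\]
By Markov's inequality, with probability at least $1/2$ the first norm is at most $1/2$ and the second is at most $4C\sqrt{\log n}$. On this event $A_S=A+\sum_j\sigma_j\phi_j\phi_j^\top\succeq A/2$. Hence $\|A_S^{-1/2}Z\|\le\kappa:=4C\sqrt{2\log n}$.

The first claim now follows from $A_S\succeq\lambda I$. The other two follow from
\[
2\sum_{j\in S}\delta_j\delta_j^\top=Z^\top A_S^{-1}(A_S-\lambda I)A_S^{-1}Z\preceq Z^\top A_S^{-1}Z,\qquad Z+2\sum_{j\in S}\phi_j\delta_j^\top=\lambda A_S^{-1}Z .\qedhere
\]
\end{proof}

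\subsection{Bounding the two remaining processes}

Fix an $L$-admissible family. For $z=(x,c)$ put $p_j=\ip{u_j}x+c$ and $q_j=\ip{v_j}x$, and define
\[ h_j(p,q)=g_j(p+q)-q\,g_j'(p+q)-g_j(p). \]
Expectations in this subsection are unconditional.

\begin{lemma}\label{lem:low}
$\E\sup_{z\in X}|\sum_j\sigma_jg_j(p_j)|\le CL\sqrt{\lambda\log n}$.
\end{lemma}
\begin{proof}
The sum depends only on $(\Pi x,c)$, and it is $2Ln$-Lipschitz in this vector. These vectors lie in a ball of radius $2$ in dimension at most $\lambda+1$. So they contain a $1/n$-net of size $\exp(C\lambda\log n)$, and passing to this net costs at most $2L$. At a net point the sum equals $\ip{\sum_j\sigma_j\bar\phi_j}{\bar\psi_z}$ with $\|\bar\psi_z\|\le L$. The maximal inequality for subgaussian variables completes the proof.
\end{proof}

The next proof uses the chaining argument of \cite{AMOP}.

\begin{lemma}\label{lem:rem}
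$\E\sup_{z\in X}|\sum_j\sigma_jh_j(p_j,q_j)|\le CL\sqrt\lambda\,\log^{3/2}n$.
\end{lemma}
\begin{proof}
Taylor's theorem gives $|h_j(p,q)|\le Lq^2/2$. The partial derivatives are
\[ \partial_qh_j=-q\,g_j''(p+q),\qquad\partial_ph_j=g_j'(p+q)-g_j'(p)-q\,g_j''(p+q), \]
and both are at most $2L|q|$ in absolute value. Therefore
\[ |h_j(p,q)-h_j(p',q')|\le2L\max\{|q|,|q'|\}\,(|p-p'|+|q-q'|). \]
Let $H(z)=(h_j(p_j,q_j))_{j\le N}$, and define the seminorm $\|z\|_*=\max_j(|\ip{u_j}x+c|+|\ip{v_j}x|)$. On $X$ we have $|q_j|\le1$, and $\sum_jq_j^2\le\lambda$ by \eqref{eq:tail}. It follows that
\[ \|H(z)\|\le L\sqrt\lambda,\qquad\|H(z)-H(z')\|\le L\sqrt{8\lambda}\,\|z-z'\|_* . \]
A standard Gaussian vector $\gamma\in\R^{d+1}$ has $\E\|\gamma\|_*\le C\sqrt{\log n}$, because only $2N$ Gaussians of variance at most $2$ are involved. By Lemma~\ref{lem:sudakov}, $\log\mathcal N(X,\|\cdot\|_*,t)\le C\log(n)/t^2$. The diameter of $X$ in this seminorm is at most $6$. Now apply Lemma~\ref{lem:dudley} to $H(X)$ with $\alpha=L\sqrt{8\lambda}/n$. The expectation is at most
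\[
CL\sqrt\lambda\Big(1+\frac{\sqrt N}n+\int_{1/n}^6\frac{\sqrt{\log n}}t\,dt\Big)\le CL\sqrt\lambda\,\log^{3/2}n .\qedhere
\]
\end{proof}

\subsection{Proof of the halving lemma}

\begin{proof}[Proof of Lemma~\ref{lem:halve}]
Draw $\sigma$ conditioned on the event of Lemma~\ref{lem:move}. This event does not depend on the family, and on it $\|\delta_j\|$ is bounded as claimed. Fix $z\in X$ and let $t_j=p_j+q_j$. By Taylor's theorem and the second bound in Lemma~\ref{lem:move}, the error at $z$ differs by at most $L\kappa^2/2$ from
\[ \sum_j\sigma_jg_j(t_j)+2\sum_{j\in S}g_j'(t_j)\ip{\delta_j}x . \]
Substitute $g_j(t_j)=g_j(p_j)+h_j(p_j,q_j)+q_jg_j'(t_j)$ and $g_j'(t_j)=\ip{\phi_j}{\psi_z}$. The expression becomes
\[
\sum_j\sigma_jg_j(p_j)+\sum_j\sigma_jh_j(p_j,q_j)+\psi_z^\top\Big(Z+2\sum_{j\in S}\phi_j\delta_j^\top\Big)x .
\]
The last term is at most $L\kappa\sqrt\lambda$ in absolute value. Lemmas~\ref{lem:low} and~\ref{lem:rem} bound the first two, since conditioning at most doubles the expectation of a non-negative variable. Finally, $\sqrt\lambda=n^{1/4}$.
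\end{proof}

\section{Proofs of the main distillation results}

\subsection{Moments}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
Let $\rho=\sqrt{1+\theta}$. Measure a signed measure $\Delta$ by the seminorm
\[ \operatorname{err}(\Delta)=\sum_{k,\ell\ge0}(1+\theta)^{-k-\ell}\Big\|\int y^ka^{\otimes\ell}\,d\Delta\Big\| . \]
Draw $n_1$ independent points from $\PP$, where $n_1\in[m^2,2m^2)$ is $m$ times a power of two. By symmetrization and Lemma~\ref{lem:contract}, the expected error of the $(k,\ell)$ moment is at most $C(\ell+1)/\sqrt{n_1}$. So this step contributes $O_\theta(1/m)$ to $\E\operatorname{err}$.

For $n=n_1,n_1/2,\dots,2m$, apply Lemma~\ref{lem:halve} to the current $n$ points scaled by $1/\rho$. Keep the displaced points in $S$ with their labels, and scale back. Over all rounds a point moves by at most
\[ \rho\sum_nCn^{-1/4}\sqrt{\log n}\le Cm^{-1/4}\sqrt{\log m}. \]
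This is at most $\rho-1$ once $m$ is large in terms of $\theta$. By induction, all scaled points lie in $B$, both before and after each move.

In a round with scaled points $a_j$ we use $\phi_j=\Phi(a_j,y_j)$ and $\bar\phi_j=\Phi(u_j,y_j)$, where
\[ \Phi(a,y)=\frac12\bigoplus_{k,\ell\ge0}\frac{y^ka^{\otimes\ell}}{(k+1)(\ell+1)},\qquad\|\Phi(a,y)\|\le\frac{\pi^2}{12}<1 . \]
Fix $(k,\ell)$ and let $X=B\times\{0\}$. Let $g_j(t)=y_j^kt^\ell$ on $[-1,1]$, extended to a $C^2$ function with $|g_j'|,|g_j''|\le C(\ell+1)^2$. Take $\bar\psi_z=2(k+1)(\ell+1)x^{\otimes\ell}$ in block $(k,\ell)$. Take $\psi_z=2(k+1)\ell^2x^{\otimes(\ell-1)}$ in block $(k,\ell-1)$, or $\psi_z=0$ if $\ell=0$. This family is admissible with $L=C(k+1)(\ell+1)^2$.

The round therefore contributes at most
\[
\sum_{k,\ell}(1+\theta)^{-k-\ell}\rho^\ell\,C(k+1)(\ell+1)^2\,n^{-3/4}\log^{3/2}n=O_\theta(n^{-3/4}\log^{3/2}n)
\]
to $\E\operatorname{err}$. Summing over the rounds gives $O_\theta(m^{-3/4}\log^{3/2}m)$. This is at most $\eps/10$ for $m=\lceil C_\theta\eps^{-4/3}\log^2(1/\eps)\rceil$ with $C_\theta$ large. Hence $\operatorname{err}\le\eps$ with probability at least $9/10$. For this $m$ the total displacement is $O_\theta(\eps^{1/3})$.
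\end{proof}

\subsection{Gaussian kernel densities}

We use the standard ball carving argument (cf.\ \cite{LS}).

\begin{lemma}\label{lem:carve}
For $r>0$, any set of at most $n$ points can be partitioned into clusters, colored with at most $1+\log_2n$ colors, such that each cluster lies in a ball of radius $r\log_2n$ and distinct clusters of the same color are more than $r$ apart.
\end{lemma}
\begin{proof}
For each new color, declare all unclustered points active. Repeatedly pick an active point, and take the least integer $i\ge0$ such that the ball of radius $(i+1)r$ around it contains at most twice as many active points as the ball of radius $ir$. Then $i\le\log_2n$. Make the active points of the smaller ball a cluster, and deactivate all points of the larger ball. Each color clusters at least half of the remaining points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kde}]
Write $K(a,x)=\ip{k_a}{k_x}$ with unit vectors $k_a$ in a Hilbert space. Let $m$ exceed a large absolute constant and let $n_1$ be as above. The mean of $k_a$ over $n_1$ independent samples has expected squared error at most $1/n_1$. So some sample has uniform error at most $1/m$.

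At level $n=n_1,n_1/2,\dots,m$ we maintain at most $n$ points $a_j$ with multipliers $\omega_j\in(0,2]$. They represent the function $\frac1n\sum_j\omega_jK(a_j,\cdot)$. Initially $\omega_j=1$. We describe the step from $n$ to $n/2$.

\emph{Clusters.} Let $s=2\sqrt{\ln n}$ and apply Lemma~\ref{lem:carve} with $r=3s$. Call $x$ \emph{near} a cluster if it is within distance $s+1$ of one of its points. Since $2(s+1)\le3s$, each $x$ is near at most one cluster of each color. Below, points move by at most $1$. So the clusters that $x$ is not near contribute $O(ne^{-s^2/2})=O(1/n)$ to the unnormalized sum, both before and after the step.

\emph{One cluster.} If its size is odd, discard one point, at a cost of at most $2$. Translate the center of its ball to $0$. Its points and all near queries then have norm at most $R=3s\log_2n+s+1=O(\log^{3/2}n)$. Fix $\chi\in C^2(\R)$ that equals $\exp$ on $(-\infty,1]$ and has bounded first and second derivatives. We apply Lemma~\ref{lem:halve} to the points $a_j/R$, with
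\[
X=\Big\{\Big(\frac xR,-\frac{\|x\|^2}{2R^2}\Big):\|x\|\le R\Big\},\qquad g_j(t)=\omega_j\,\chi\big(R^2t-\|a_j\|^2/2\big).
\]
For every $b$ with $\|b\|^2\le\|a_j\|^2+2$ we have
\begin{equation}\label{eq:gauss}
g_j\Big(\Big\langle\frac bR,\frac xR\Big\rangle-\frac{\|x\|^2}{2R^2}\Big)=\omega_j\,e^{(\|b\|^2-\|a_j\|^2)/2}K(b,x),
\end{equation}
and $g_j'=R^2g_j$ at this argument. Use this with $b=a_j$ and with $b=\Pi a_j$. It shows that the family is $CR^4$-admissible for
\[
\phi_j=\frac{\omega_j}2k_{a_j},\qquad\bar\phi_j=\frac{\omega_j}2e^{(\|\Pi a_j\|^2-\|a_j\|^2)/2}k_{\Pi a_j},\qquad\psi_z=2R^2k_x,\qquad\bar\psi_z=2k_x .
\]
Choose an outcome whose error is at most the bound in Lemma~\ref{lem:halve}. For $j\in S$ keep the point $b_j=a_j+R\delta_j$ with multiplier $\omega_je^{(\|b_j\|^2-\|a_j\|^2)/2}$.

We have $\|b_j-a_j\|\le1$ and $\big|\|b_j\|^2-\|a_j\|^2\big|\le Cn^{-1/4}\log^{7/2}n$. For large $m$ these last bounds sum to at most $1$ over all levels. So \eqref{eq:gauss} applies to $b_j$, and the multipliers never exceed $2$. By \eqref{eq:gauss}, the unnormalized error of this cluster at near queries is at most $CR^4n^{1/4}\log^{3/2}n$.

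\emph{Total error.} At most $n/2$ points remain. Each query is near $O(\log n)$ clusters, so the represented function changes by $O(n^{-3/4}\log^{17/2}n)$ uniformly. The sum over all levels is $O(m^{-3/4}\log^{17/2}m)$. This is at most $\eps$ for $m=\lceil C\eps^{-4/3}\log^{12}(1/\eps)\rceil$.
\end{proof}

\section{Lower bounds}

\subsection{Fourth moments encode a graph}

\begin{lemma}\label{lem:graph}
There is an absolute constant $c_0>0$ with the following property. Let $D\ge2$, $\rho\ge1$ and $0<\eta\le c_0/(\rho D^{3/2})$. Then there is a distribution $\mu$ on $\{0\}\cup\{e_i+e_j:i<j\}\subset\R^D$ such that every finitely supported non-negative measure $\nu$ on $\rho B$ with
\[ \Big\|\int b^{\otimes\ell}\,d(\nu-\mu)\Big\|\le\eta\qquad(\ell=2,3,4) \]
has at least $D^2/(128\rho^4)$ atoms.
\end{lemma}
\begin{proof}
Let $N=\binom D2\ge D^2/4$, and let $\xi_{ij}\in\{0,1\}$ for $i<j$ be independent fair bits. Let $\mu_\xi$ give mass $1/N$ to the vector $\xi_{ij}(e_i+e_j)$ for each $i<j$. Its second moment matrix $T$ has $T_{ij}=\xi_{ij}/N$. Suppose that every $\mu_\xi$ admits a measure $\nu$ as in the statement with $m<N/(32\rho^4)$ atoms.

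\emph{Rounding.} Define
\[ q(t)=t^2(1-t)^2,\qquad s(t)=3t^2-2t^3,\qquad r(t)=\mathbf 1[t\ge1/2]. \]
For all real $t$,
\begin{equation}\label{eq:round}
(t-r(t))^2\le4q(t),\qquad|s(t)-r(t)|\le8q(t).
\end{equation}
Indeed, for $t\le1/2$ we have $1\le4(1-t)^2$ and $0\le3-2t\le8(1-t)^2$. The case $t\ge1/2$ follows from $s(1-t)=1-s(t)$. Since $q(b_i)=0$ on the support of $\mu_\xi$, the moment bounds give
\begin{equation}\label{eq:quartic}
\int q(b_i)\,d\nu\le4\eta\qquad\text{for every }i .
\end{equation}

\emph{Decomposition.} Write $r=(r(b_i))_{i\le D}$. Integrate the identity
\[ rr^\top=rb^\top+br^\top-bb^\top+(b-r)(b-r)^\top \]
against $\nu$. This gives $W=T+E+Q$, where
\[
W=\int rr^\top d\nu,\qquad Q=\int(b-r)(b-r)^\top d\nu,\qquad E=\int(rb^\top+br^\top-bb^\top)\,d\nu-T .
\]
Each atom has at most $4\rho^2$ coordinates that are at least $1/2$. So $W_{ij}\ne0$ for at most $8m\rho^4\le N/4$ pairs $i<j$. Since $\nu\ge0$, we have $Q\succeq0$, and $\tr Q\le16\eta D$ by \eqref{eq:round} and \eqref{eq:quartic}.

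To bound $E$, note that row $i$ of $T$ equals $\int s(b_i)b\,d\mu_\xi$. By \eqref{eq:banach}, \eqref{eq:round} and \eqref{eq:quartic}, row $i$ of $\int rb^\top d\nu-T$ has norm at most
\[
\Big\|\int s(b_i)\,b\,d(\nu-\mu_\xi)\Big\|+\int|r(b_i)-s(b_i)|\,\|b\|\,d\nu\le5\eta+32\rho\eta .
\]
Each row of $\int bb^\top d\nu-T$ has norm at most $\eta$. Therefore $\|E\|_F\le75\rho\eta\sqrt D$.

\emph{A random graph has no such decomposition.} Let $\clip$ be the projection of $\R$ onto $[0,1]$, and let $\sigma_{ij}=2\xi_{ij}-1$. If $W_{ij}=0$, then $\xi_{ij}=-NE_{ij}-NQ_{ij}$, and so $|\xi_{ij}-\clip(-NQ_{ij})|\le N|E_{ij}|$. For the other pairs this difference is at most $1$. Hence
\[
\sum_{i<j}\sigma_{ij}\xi_{ij}\le\sup_{Q'\succeq0,\ \tr Q'\le16\eta D}\ \sum_{i<j}\sigma_{ij}\clip(-NQ'_{ij})+\frac N4+N^{3/2}\cdot75\rho\eta\sqrt D .
\]
The left side has mean $N/2$. View $\sigma$ as a symmetric matrix with zero diagonal, so that $\E\|\sigma\|\le C\sqrt D$ \cite[Section 4.4]{Ver}. By Lemma~\ref{lem:contract}, the supremum has mean at most $8N\eta D\,\E\|\sigma\|$. Taking means and dividing by $N$ gives $1/4\le C\rho\eta D^{3/2}\le Cc_0$. This is false for small $c_0$.
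\end{proof}

\subsection{Moments and regression losses}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For the first item, apply Lemma~\ref{lem:graph} with $\rho=2\sqrt2$, $\eta=4\eps$ and the largest permitted $D=\Theta(\eps^{-2/3})$. Let $\PP$ be the image of $\mu$ under $a\mapsto a/\sqrt2$. Scaling a bounded distilled set by $\sqrt2$ gives a measure $\nu$ as in the lemma. So $m=\Omega(D^2)$.

For the second item, let $\nu$ be a bounded distilled set that approximates the loss of some distribution $\PP$ on $B$. Fix $0<r\le R/2$ such that the Taylor series $\sum_ig_it^i$ converges absolutely to $g$ on $[-6r,6r]$. For $x\in B$ and $|c|\le1$, let $F(\zeta)$ be the difference of the two losses at the parameter $\zeta r(x,c)$. Then $|F|\le\eps$ on $[-1,1]$.

Labels affect only the linear coefficient of $F$. For $i\ge2$ its coefficients are
\[ F_i=g_ir^i\int(\ip bx+c)^i\,d(\nu-\PP),\qquad|F_i|\le3|g_i|(3r)^i=O(2^{-i}). \]
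Since $g_p\ne0$, Lemma~\ref{lem:coef} gives $|\int(\ip bx+c)^p\,d(\nu-\PP)|=O(\eps\log^p(1/\eps))$. The integral is a polynomial in $c\in[-1,1]$ of degree at most $p$, so its coefficients obey the same bound up to a constant. Thus the moments of orders $2$, $3$ and $4$ agree within some $\eps'=O(\eps\log^p(1/\eps))$ that does not depend on $\PP$. Now take $\PP$ from the first item with accuracy $\eps'$.
\end{proof}

\subsection{Gaussian kernel densities}

\begin{proof}[Proof of Theorem~\ref{thm:kdelower}]
Let $\Lambda=\ln(1/\eps)$ and $\rho=1+\sqrt{6\Lambda}$. For a small absolute constant $c_1>0$ put
\[
U=\frac{c_1}{\eps\Lambda^{9/2}},\qquad D=\min\{d,\lfloor U^{2/3}\rfloor\},\qquad k=\lfloor U/D^{3/2}\rfloor\ge1 .
\]
Take $\mu$ on $\R^D\subseteq\R^d$ from Lemma~\ref{lem:graph}, with $\eta=c_0/(\rho D^{3/2})$. Let $\PP$ be the average of $k$ translates of $\mu$ whose origins are more than $2\rho+2$ apart.

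Consider a set satisfying \eqref{eq:kde}, where we may assume $m\le\eps^{-2}$. Evaluating \eqref{eq:kde} at $b_j$ shows that $w_j\le2$. Fix one translate and move its origin to $0$. Let $\nu$ consist of the atoms in $\rho B$, with their weights multiplied by $k$.

If $\|b\|>\rho$ and $x\in B$, then $K(b,x)\le\eps^3$. So the other atoms contribute at most $2\eps$ on $B$, and the other translates at most $\eps^3$. Hence $|\int K(b,x)\,d(\nu-\mu)|\le4k\eps$ for $x\in B$. For a unit vector $x$ consider the entire function
\[ F(\zeta)=\int e^{\zeta\ip bx-\|b\|^2/2}\,d(\nu-\mu)(b). \]
For real $\zeta$ the integrand is $e^{\zeta^2/2}K(b,\zeta x)$. Thus $|F|\le7k\eps$ on $[-1,1]$. On the circle $|\zeta|=2$ the modulus of the integrand is at most $e^2K(b,\operatorname{Re}(\zeta)x)$, so $|F|\le e^2(2k+1)$ there. Cauchy's estimates and Lemma~\ref{lem:coef} give
\[ \Big|\int\ip bx^\ell e^{-\|b\|^2/2}\,d(\nu-\mu)\Big|\le Ck\eps\Lambda^4\qquad(\ell=2,3,4). \]
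Every non-zero atom of $\mu$ has squared norm $2$. So the non-negative measure $e^{1-\|b\|^2/2}\,d\nu$, projected onto $\R^D$, matches these moments of $\mu$ within $eCk\eps\Lambda^4$. This is at most $\eta$ if $c_1$ is small.

By Lemma~\ref{lem:graph}, $\nu$ has $\Omega(D^2/\Lambda^2)$ atoms. The $k$ balls are disjoint, so
\[
m=\Omega\Big(\frac{kD^2}{\Lambda^2}\Big)=\Omega\Big(\frac{U\sqrt D}{\Lambda^2}\Big)=\Omega\Big(\frac{\min\{\sqrt d/\eps,\eps^{-4/3}\}}{\Lambda^8}\Big).\qedhere
\]
\end{proof}

\subsection{Logistic loss on a large ball}

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
As in \cite{LWW}, we use the middle Fourier level of the cube. Let $g(t)=\ln(1+e^t)$. The logistic density $g''$ has characteristic function $\pi\omega/\sinh(\pi\omega)$. Fourier inversion and two integrations give
\[ g(t)=\ln2+\frac t2+\int_0^\infty\frac{1-\cos\omega t}{\omega\sinh\pi\omega}\,d\omega . \]
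Let $D\ge2R^2$ be a multiple of $4$, and let $G(z)=g(\frac RD\sum_iz_i)$ on $\{\pm1\}^D$. All Fourier coefficients of $G$ at level $D/2$ are equal. The corresponding coefficient of $\cos(\alpha\sum_iz_i)$ is $(-1)^{D/4}(\sin\alpha\cos\alpha)^{D/2}$. So their absolute value is
\[
\beta=2^{-D/2}\int_0^\infty\frac{\sin^{D/2}(2\omega R/D)}{\omega\sinh\pi\omega}\,d\omega\ \ge\ \beta_D:=\frac{c_R}D\,2^{-D/2}e^{-\pi^2D/(4R)}
\]
for some $c_R>0$. Here we used that the integrand is non-negative, and that its numerator is at least $1/2$ when $0\le\omega-\pi D/(4R)\le1$. Choose the largest such $D$ with $\eps\le\beta_D/(16\sqrt D)$. Then $2^D=\eps^{-2R/(R+\gamma)+o(1)}$, where $\gamma=\pi^2/(2\ln2)<8$.

For $\xi\colon\{\pm1\}^D\to\{\pm1\}$, let $\PP_\xi$ give mass $(1+\xi(z))2^{-D-1}$ to $z/\sqrt D$, and the remaining mass to $0$. Its loss at the parameter $Rz/\sqrt D$ is $f_\xi(z)=\mathrm{const}+\frac12(G*\xi)(z)$. Convolutions and inner products are taken under the uniform measure. Let $\Pi$ now denote the projection onto level $D/2$. Then $\Pi f_\xi=\pm\frac\beta2\Pi\xi$. For uniformly random $\xi$ this gives
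\[ \E|\ip\xi{\Pi f_\xi}|=\frac\beta2\binom D{D/2}2^{-D}\ge\frac\beta{4\sqrt D}. \]
Suppose every $\PP_\xi$ has a bounded distilled set of size $m\le\eps^{-2}$. Round its $m(D+2)$ parameters to a grid of width $\eps/(C_RmD)$. This yields a family $\mathcal G$ with $\log|\mathcal G|=O_R(mD\log(1/\eps))$ that approximates every $f_\xi$ uniformly within $2\eps$. Keep only the members $f$ that approximate some $f_\xi$. They satisfy $\|\Pi f\|\le\beta/2+2\eps\le\beta$. The subgaussian maximal inequality now gives
\[
\frac\beta{4\sqrt D}\le2\eps+\E\max_{f\in\mathcal G}|\ip\xi{\Pi f}|\le\frac\beta{8\sqrt D}+\beta\,2^{-D/2}\sqrt{2\ln(2|\mathcal G|)} .
\]
Hence $m=\Omega_R(2^D/(D^2\log(1/\eps)))$. This exceeds $\eps^{-2R/(R+8)}$ for small $\eps$.
\end{proof}

\section{Technical lemmas}\label{app:tech}

\begin{lemma}[Gram--Schmidt walk \cite{BDGL,HSSZ}]\label{lem:gs}
For vectors $z_i$ of norm at most $1$, one can sample signs $\tau_i$ in polynomial time such that $\sum_i\tau_iz_i$ is subgaussian.
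\end{lemma}

\begin{lemma}\label{lem:matrix}
Let $\sigma\in\R^N$ be subgaussian and let $M_1,\dots,M_N$ be matrices with at most $n$ rows and columns, $n\ge2$. Then
\[
\E\Big\|\sum_j\sigma_jM_j\Big\|\le C\sqrt{\log n}\,\max\Big\{\Big\|\sum_jM_jM_j^\top\Big\|,\Big\|\sum_jM_j^\top M_j\Big\|\Big\}^{1/2}.
\]
\end{lemma}
\begin{proof}
The norm is a supremum of linear functions of $\sigma$. Talagrand's comparison theorem \cite[Section 8.6]{Ver} bounds its mean by a constant times the mean for a standard Gaussian vector. For Gaussian coefficients the claim is \cite[Theorem 4.1.1]{Tropp}.
\end{proof}

\begin{lemma}[Dual Sudakov minoration {\cite[Section 3.3]{LT}}]\label{lem:sudakov}
For a seminorm $\|\cdot\|_*$, a standard Gaussian vector $\gamma$ and $X\subseteq2B$, we have $\log\mathcal N(X,\|\cdot\|_*,t)\le C(\E\|\gamma\|_*)^2/t^2$.
\end{lemma}

\begin{lemma}[Dudley's bound {\cite[Section 8.1]{Ver}}]\label{lem:dudley}
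Let $\sigma\in\{\pm1\}^N$ be subgaussian, let $T\subset\R^N$ be bounded, and let $\alpha>0$. Then
\[
\E\sup_{t\in T}|\ip\sigma t|\le C\Big(\sup_{t\in T}\|t\|+\alpha\sqrt N+\int_\alpha^\infty\sqrt{\log\mathcal N(T,\|\cdot\|,u)}\,du\Big).
\]
\end{lemma}
This is the usual chaining stopped at scale $\alpha$, with the last increment bounded by Cauchy--Schwarz.

\begin{lemma}[Contraction {\cite[Section 4.2]{LT}}]\label{lem:contract}
For independent uniform signs $\sigma_i$, $L$-Lipschitz functions $\varphi_i$ and a bounded set $T$, we have $\E\sup_{t\in T}\sum_i\sigma_i\varphi_i(t_i)\le L\,\E\sup_{t\in T}\sum_i\sigma_it_i$.
\end{lemma}

\begin{lemma}\label{lem:coef}
Let $F(\zeta)=\sum_iF_i\zeta^i$ satisfy $|F_i|\le M2^{-i}$ for $i\ge2$, and $|F|\le\eta\le M/2$ on $[-1,1]$. Then $|F_\ell|\le C_\ell\,\eta\log^\ell(M/\eta)$ for every $\ell\ge1$.
\end{lemma}
\begin{proof}
Truncate the series at degree $J=\max\{\ell,\lceil\log_2(M/\eta)\rceil\}$. The tail is at most $\eta$ on $[-1,1]$, so the truncated polynomial is at most $2\eta$ in absolute value there. Bernstein's inequality says that $|P'(t)|\le J(r^2-t^2)^{-1/2}\sup_{[-r,r]}|P|$ for a polynomial $P$ of degree at most $J$. Applying it on $\ell$ nested intervals bounds the $\ell$-th derivative at $0$ by $C_\ell J^\ell\eta$.
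\end{proof}

\end{document}
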